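# Nonlinear isometries of weights which respect support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a weight which respects support can be recovered from its metric space once the coordinates and the linear structure are forgotten. We prove that it can: two such weights on $\mathbb F_q^n$ give isometric spaces only if they differ by a permutation of the coordinates. For different alphabets the same holds after merging coordinates which dominate each other. We then parametrize all the isometries, linear or not, of every such weight. Finally, we give a closed formula for the order of the isometry group in two cases: arbitrary weights respecting support when $q\ge3$, and labeled-poset-block metrics, including all poset metrics, over any finite field.

## I. Introduction

A nearest neighbor decoder needs only a table of distances. It makes no use of the names of the words, of their coordinates or of their sum. The metrics of coding theory, however, are defined through coordinates. Machado and Firer [1] isolated what many of them share: the distance comes from a weight which does not decrease when the support grows. These *S-weights* include the poset, poset-block, digraph and combinatorial weights. We consider two questions about them.

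**Q1** *Recovery:* Does the unlabeled table of distances determine the S-weight?

**Q2** *Symmetry:* Which relabelings of the words leave the table unchanged?

Most of the literature on Q2 concerns linear maps. The linear isometries have been described for poset [2], poset-block [3], digraph [4], combinatorial [5] and weighted poset metrics [6], and a description for S-weights with $q>2$ is stated in [1]. The full group is known for the Hamming metric, for block metrics [7], and for disjoint unions of chains of equal length, without blocks [8] or with them [9]. For an arbitrary poset, Hyun [10] constructed a subgroup of it.

We have not found Q1 in the literature. Its closest relative is a conjecture of Keller and Pilpel [11]: if $T$ is an invertible *linear* map of $\mathbb F_2^n$ and both $f$ and $f\circ T$ are monotone, then they differ by a permutation of the coordinates. They proved it for triangular $T$. Nonlinear maps cannot be dismissed, as a small example shows.

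**Example 1.** Up to decoding equivalence, four S-weights on $\mathbb F_2^3$ are invariant under all coordinate permutations. For the third one in Table I, the isometries are the permutations which preserve the four antipodal pairs. Only half of them are affine.

| Weights of $100,\ 110,\ 111$ | Affine isometries | All isometries |
|---|---|---|
| $1,2,3$ | 48 | 48 |
| $1,2,2$ | 48 | 48 |
| $1,1,2$ | 192 | 384 |
| $1,1,1$ | 1344 | 40320 |

*Table I. Symmetric decoding criteria on $\mathbb F_2^3$.*

The aim of this work is to answer both questions with no linearity assumption.

In Section II we show that the answer to Q1 is affirmative, up to permuting and merging coordinates. This remains true when the rows and the columns of the table are relabeled independently (Theorem 1). In Section III we parametrize the isometries of every S-weight (Theorem 2), and we count them under a condition which always holds for $q\ge3$ (Theorem 3). In Section IV we show that the same count applies to labeled-poset-block metrics for every $q$ (Theorem 4).

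## II. Recovering a weight from its metric

Let $X=X_1\times\dots\times X_m$, where $X_i=\mathbb Z/q_i\mathbb Z$ and $q_i\geq 2$. For $B\subseteq[m]=\{1,\dots,m\}$, we denote by $X_B$ the subgroup of vectors supported in $B$ and by $x_B$ the projection of $x$ onto it. The Hamming weight of $x$ is $|x|$.

**Definition 1.** A function $f:X\to\mathbb R$ is *monotone* if $\operatorname{supp}(x)\subseteq\operatorname{supp}(y)$ implies $f(x)\le f(y)$. It is an *S-weight* if, in addition, $f(0)=0<f(x)$ for all $x\ne0$.

A monotone function depends only on the support, so we also write $f(S)$ for $S\subseteq[m]$. The distance $f(y-x)$ depends only on the positions where $x$ and $y$ differ. Hence the group structure of the alphabets is immaterial, and $\mathbb F_q^n$ is a special case. We never use the triangle inequality, and in this section we use only monotonicity.

### A. Reduced form and cells

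An *isomorphism* from $(X,f)$ to $(X',f')$ is a bijection $\sigma$ between the sets of coordinates such that $q'_{\sigma(i)}=q_i$ and $f'(\sigma(S))=f(S)$ for all $i$ and $S$. It acts on vectors by $(\sigma x)_{\sigma(i)}=x_i$. The automorphisms form a group $\operatorname{Aut}(f)$.

For $i\neq j$, we say that $i$ *dominates* $j$ if $f(S\cup\{j\})=f(S)$ whenever $i\in S$; compare [1], [4]. If $i$ dominates $j$, $j$ dominates $l$ and $i\in S$, then
$$f(S)\le f(S\cup\{l\})\le f(S\cup\{j,l\})=f(S).$$
So domination together with equality is a preorder. The value $f(S)$ depends only on which classes of mutual domination meet $S$. Merging each class into one coordinate, whose alphabet size is the product of the old ones, does not change the distances. The result is the *reduced form* of $(X,f)$, an analogue of the contraction of cycles in [4].

From now on $f$ is *reduced*, that is, no two coordinates dominate each other. We write $j\prec i$ when $i$ dominates $j$.

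**Definition 2.** Two coordinates $i,j$ are *twins* if $q_i=q_j=2$ and their transposition belongs to $\operatorname{Aut}(f)$. The classes of twins are called *cells*. A coordinate without twins, in particular a non-binary one, is a cell by itself.

Thus $f(x)$ is a non-decreasing function of the numbers $|x_B|$, where $B$ runs over the cells.

**Definition 3.** A *jump* of a cell $B$ is a pair $(z,r)$, with $z\in X$, $z_B=0$ and $0\le r<|B|$, such that $f(z+a)<f(z+b)$ for $a,b\in X_B$ with $|a|=r$ and $|b|=r+1$. The cell is *narrow* if all its jumps have $r\in\{0,|B|-1\}$, and *wide* otherwise.

The jumps correspond to the arcs with $\delta>0$ in the $\delta$-weighted Hamming cube of [1].

**Lemma 1.** Let $F,F'$ be monotone functions on the same product, and suppose that $F(y)=F'(y+w)$ for all $y$. Then $F=F'$, and $F$ does not depend on the coordinates in $\operatorname{supp}(w)$.

*Proof:* Let $j\in\operatorname{supp}(w)$ and $a=w_{\{j\}}$. If $y_j=0$, then
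$$F(y)\le F(y-a)=F'(y+w-a)\le F'(y+w)=F(y).$$
So $F$ does not depend on coordinate $j$. It follows that $F'(y)=F(y-w)=F(y)$. ∎

### B. Influences

We need a quantity which can be read from the table of distances and which detects coordinates. With $x$ uniformly distributed in $X$, put
$$I(v)=\mathbb E\,|f(x+v)-f(x)|,\qquad I_i=\frac2{q_i}\big(\mathbb E[f\mid x_i\ne0]-\mathbb E[f\mid x_i=0]\big).\tag{1}$$
For a monotone Boolean function, $I_i$ is the usual *influence* of a variable [12]. The comparison of influences under a linear change of coordinates was proposed in [11].

**Lemma 2.**

(a) If $v_i\ne0$, then $I(v)\ge I_i$. Equality holds if, and only if,
$$f(x+v)-f(x)\ \begin{cases}\ge0&\text{whenever }x_i=0,\\ \le0&\text{whenever }x_i=-v_i,\\ =0&\text{otherwise.}\end{cases}\tag{2}$$
In particular, it holds when $\operatorname{supp}(v)=\{i\}$.

(b) For $i\neq j$, let $S$ be the support of a uniform vector on the other coordinates. Write $f_\emptyset,f_i,f_j,f_{ij}$ for the values of $f$ at $S$, $S\cup\{i\}$, $S\cup\{j\}$, $S\cup\{i,j\}$. Then
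$$\tfrac12q_iq_j(I_j-I_i)=\mathbb E\big[q_i(f_{ij}-f_i)-q_j(f_{ij}-f_j)\big].\tag{3}$$
In particular, $i\prec j$ implies $I_i<I_j$.

*Proof:* Let $\chi(x)$ be $1,-1,0$ in the three cases of (2). Given $x_i$, the other coordinates of $x$ are uniform, and so are those of $x+v$. Hence $\mathbb E[\chi(x)(f(x+v)-f(x))]=I_i$, which gives (a).

Conditioning on $x_j$, we get
$$\tfrac12q_iq_jI_i=\mathbb E\big[f_i+f_j-f_\emptyset-f_{ij}+q_j(f_{ij}-f_j)\big],$$
and (3) follows by symmetry. If $i\prec j$, then $f_{ij}=f_j$ for every $S$, while $f_{ij}>f_i$ for some $S$ because $f$ is reduced. ∎

Twins have equal influences, so $I_B$ is defined for each cell $B$. We denote by $X_{\le t}$ and $X_{<t}$ the subgroups supported on the coordinates of influence $\le t$ and $<t$, and by $x_{>t}$ the projection of $x$ onto those of influence $>t$. When $t=I_B$ we write $X_{\le B}$, $X_{<B}$ and $x_{>B}$. Finally, put
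$$R_B=\begin{cases}X_B\setminus\{0\}&\text{if $B$ is narrow},\\ \{a\in X_B:1\le|a|\le2\}&\text{if $B$ is wide}.\end{cases}$$

**Lemma 3.** Let $J=\{i:I_i=t\}$. The nonzero projections $v_J$ of the vectors $v$ with $I(v)\le t$ are exactly the elements of $\bigcup_{B\subseteq J}R_B$, the union being over cells.

*Proof:* Suppose that $I(v)\le t$ and that $i,j$ are distinct elements of $\operatorname{supp}(v_J)$. By Lemma 2, condition (2) holds for both $i$ and $j$.

If $q_i\ge3$, the third case of (2) occurs. It says that the function obtained from $f$ by fixing a nonzero $i$-th coordinate is invariant under translation by the remaining part of $v$. By Lemma 1, $i$ dominates $j$, which contradicts $I_i=I_j$. So $q_i=2$, and likewise $q_j=2$.

When $(x_i,x_j)=(0,1)$, the two instances of (2) give $f(x+v)=f(x)$. Listing these two coordinates first, we have
$$f(0,1,y)=f(1,0,y+w),$$
where $w$ is the remaining part of $v$. By Lemma 1, $i$ and $j$ are twins. Hence $v_J$ is supported in one cell $B$.

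If $\operatorname{supp}(v_J)$ has a third element $l$, Lemma 1 also shows that $f(0,1,y)$ does not depend on $y_l$. For each $1\le r\le|B|-2$ there is $a\in X_B$ with $|a|=r$ and $(a_i,a_j,a_l)=(0,1,0)$. So no jump of $B$ has such an $r$, and $B$ is narrow. Thus every nonzero $v_J$ lies in some $R_B$.

Conversely, let $B\subseteq J$, $v\in R_B$ and $v_i\neq0$. We show that $I(v)=t$. This is known if $|v|=1$. Otherwise $B$ is binary, and (2) only requires $f(x+v)\ge f(x)$ for $x_i=0$. If $|v|=2$, this holds because $|(x+v)_B|\ge|x_B|$. If $B$ is narrow, it holds because $|x_B|\le|B|-1$ and $|(x+v)_B|\ge1$. ∎

The next lemma lets us compare two vectors one cell at a time.

**Lemma 4.** Let $v,w\in X$, and suppose that for every cell $B$
$$f(u+v_B+v_{>B})=f(u+w_B+v_{>B})\quad\text{for all }u\in X_{\le B}\text{ with }u_B=0.\tag{4}$$
Then $f(v)=f(w)$.

*Proof:* Replace $v_B$ by $w_B$, cell after cell, in non-decreasing order of influence. When $B$ is treated, the coordinates of larger influence are still those of $v$. By (4), the value of $f$ does not change. ∎

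### C. Isometric spaces

We use the following form of the Sabidussi–Vizing theorem [13, Ch. 6]. Let $\Gamma_1\square\cdots\square\Gamma_s$ and $\Gamma'_1\square\cdots\square\Gamma'_{s'}$ be Cartesian products of finite connected prime graphs, and let $g$ be an isomorphism between them. Then $s=s'$, and there are a permutation $\rho$ and isomorphisms $g_i:\Gamma_i\to\Gamma'_{\rho(i)}$ such that $g(a)_{\rho(i)}=g_i(a_i)$.

**Proposition 1.** Let $(X,f)$ and $(X',f')$ be monotone and reduced. Let $g,h:X\to X'$ be bijections such that
$$f'(h(y)-g(x))=f(y-x)\qquad\text{for all }x,y\in X.\tag{5}$$
Then there are isomorphisms $\sigma_x:(X,f)\to(X',f')$, one for each $x\in X$, which are increasing on each cell and satisfy, for every cell $B$:

(i) $\sigma_x(B)$ depends only on $x_{>B}$, and $g(x)_{\sigma_x(B)}$ depends only on $x_B$ and $x_{>B}$;

(ii) for all $x,y$, the vectors $v=y-x$ and $w=\sigma_x^{-1}(h(y)-g(x))$ satisfy (4).

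*Proof:* **Step 1: $g$ is triangular.** We have $I(\tilde x-x)=\mathbb E_y|f(y-x)-f(y-\tilde x)|$. Since $h$ is a bijection, (5) gives
$$I'(g(\tilde x)-g(x))=I(\tilde x-x).\tag{6}$$
By Lemma 2(a), the vectors with $I(v)\le t$ generate $X_{\le t}$, and those with $I(v)<t$ generate $X_{<t}$. So $g$ maps the cosets of these subgroups onto the cosets of $X'_{\le t}$ and $X'_{<t}$, respectively. In particular, the same influence values occur in both spaces.

**Step 2: $g$ matches the cells.** Fix such a value $t$, and let $J,J'$ be the sets of coordinates of influence $t$. Once $x_{>t}$ is fixed, Step 1 shows that $x_J\mapsto g(x)_{J'}$ is a well-defined bijection $X_J\to X'_{J'}$.

Let $\Gamma_B$ be the Cayley graph of $X_B$ with connection set $R_B$. By Lemma 3, two distinct cosets of $X_{<t}$ in $x+X_{\le t}$ contain points whose difference has $I\le t$ exactly when their $J$-parts are adjacent in $\square_{B\subseteq J}\Gamma_B$. By (6), our bijection is an isomorphism from this product to the corresponding product for $f'$.

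Each $\Gamma_B$ is connected, and the neighbors of a vertex induce a connected graph. The latter fails in a nontrivial Cartesian product of connected graphs, so $\Gamma_B$ is prime. We obtain a bijection $B\mapsto B'$ between the cells in $J$ and those in $J'$, and bijections $g_B:X_B\to X'_{B'}$, such that
$$g(x)_{B'}=g_B(x_B).$$
All these bijections depend only on $x_{>t}$.

**Step 3: matched cells have the same number of coordinates.** Fix $x$, $y$ and $B$, and put $v=y-x$ and $v'=h(y)-g(x)$. The map
$$p(\tilde v)=h(y)-g(y-\tilde v)$$
is a bijection from $v+X_{\le B}$ onto $v'+X'_{\le B'}$, with $f'\circ p=f$ and $p(v)=v'$. By Step 2, $p(\tilde v)_{B'}=p_B(\tilde v_B)$ for a bijection $p_B:X_B\to X'_{B'}$. Define
$$M(a)=\sum_{u\in X_{\le B},\ u_B=0}f(u+a+v_{>B})\qquad(a\in X_B),$$
and define $M'$ on $X'_{B'}$ in the same way from $f'$ and $v'$. Both are non-decreasing functions of the Hamming weight, and $M=M'\circ p_B$.

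Suppose that $|B|\ne|B'|$. Since $|X_B|=|X'_{B'}|$, one of the cells is a single coordinate and the other consists of $k\ge2$ binary coordinates. The latter has a jump $(z,r)$ with $r\ge1$, since otherwise its coordinates would dominate each other. Keeping $x$ fixed, choose $y$ so that $v=z$ or $v'=z$, according to the space in which this cell lies. Then one of $M,M'$ has the ball of radius $r$ as a sublevel set, and its size is strictly between $1$ and $2^k$. The nonempty sublevel sets of the other have size $1$ or $2^k$. This is a contradiction.

So $|B|=|B'|$, and the alphabets of the two cells are equal. Let $\sigma_x$ map each $B$ increasingly onto $B'$. Property (i) follows from Step 2.

**Step 4: sorting.** Let $y$ be arbitrary again, and identify $X_B$ with $X'_{B'}$ by $\sigma_x$. List the elements of $X_B$ by non-decreasing Hamming weight. Then $M$ and $M'$ become non-decreasing sequences with the same multiset of values, so $M=M'$. Since $p_B(v_B)=w_B$,
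$$M(v_B)=M'(w_B)=M(w_B).$$
Corresponding terms of the sums $M(v_B)$ and $M(w_B)$ all compare in the same direction, the one given by $|v_B|$ and $|w_B|$. Hence they are equal term by term, which is (ii).

By Lemma 4, $f(\sigma_x^{-1}v')=f(v)=f'(v')$. As $y$ varies, $v'$ runs over $X'$. So $\sigma_x$ is an isomorphism. ∎

**Theorem 1.** For monotone functions $f$ on $X$ and $f'$ on $X'$, not necessarily reduced, the following are equivalent:

(a) the matrices $[f(y-x)]_{x,y}$ and $[f'(y-x)]_{x,y}$ agree after a permutation of the rows and an independent permutation of the columns;

(b) there is a bijection $\varphi:X\to X'$ with $f'(\varphi(y)-\varphi(x))=f(y-x)$ for all $x,y$;

(c) the reduced forms of $(X,f)$ and $(X',f')$ are isomorphic.

If $X=X'=\mathbb F_q^n$, these hold if, and only if, $f$ and $f'$ differ by a permutation of the coordinates.

*Proof:* Clearly (c) implies (b) and (b) implies (a). Proposition 1, applied to the reduced forms, shows that (a) implies (c). In $\mathbb F_q^n$, a class of $k$ coordinates becomes an alphabet of size $q^k$. So an isomorphism of reduced forms matches classes of equal size, and it lifts to a permutation of $[n]$. ∎

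The statement conjectured in [11] is the case $q=2$ with $\varphi$ linear. Condition (a) also covers additive channels in which the probability of an error does not increase with its support: take $f$ to be minus that probability. The next result shows that the decisions of the decoder are already enough.

**Corollary 1.** Let $f,f'$ be S-weights on $\mathbb F_q^n$. Suppose that a bijection $\varphi$ of $\mathbb F_q^n$ maps the $f$-nearest codewords to $x$ in $C$ onto the $f'$-nearest codewords to $\varphi(x)$ in $\varphi(C)$, for every $x$ and every nonempty $C\subseteq\mathbb F_q^n$. Then $f$ and $f'$ are decoding-equivalent after a permutation of the coordinates.

*Proof:* Replace $f(v)$ by the number of distinct values of $f$ smaller than it, and do the same for $f'$. These are the standard forms of [1]. Codes with two words show that $\varphi$ preserves the order of the distances from each $x$. Every value of the weight occurs among those distances, so $\varphi$ is an isometry between the standard forms. Apply Theorem 1. ∎

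## III. The group of isometries

In this section $f$ is a reduced S-weight. We denote by $\operatorname{Iso}(f)$ the group of all maps $\varphi:X\to X$ with $f(\varphi(y)-\varphi(x))=f(y-x)$. They are bijections, since $f$ vanishes only at $0$. Passing to the reduced form does not change this group.

### A. Isometries which change one cell

Fix a cell $B$ and put $k=|B|$. Let $G_B$ be the group of isometries which leave all the coordinates outside $B$ unchanged. Let $N_B$ be the subgroup of $X$ generated by $X_B$ and the vectors $z$ of all the jumps $(z,r)$ of $B$.

Let $U_B$ be the set of coordinates which dominate one, and hence every, element of $B$. It is disjoint from $B$, because $f$ is reduced and twins are interchangeable. Every jump has $z_{U_B}=0$, so
$$N_B\subseteq\{x:x_{U_B}=0\}.\tag{7}$$

**Lemma 5.** Let $j\notin B$ and $a\in X_{\{j\}}\setminus\{0\}$. Suppose either that $q_j\ge3$ and $j\notin U_B$, or that $I_j\le I_B$. Then $B$ has two jumps of the form $(z,r)$ and $(z+a,r)$. In particular, $X_{\le B}\subseteq N_B$.

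*Proof:* If $q_j\ge3$ and $j\notin U_B$, there is a jump $(z,r)$ with $z_j\ne0$. Only the support of $z$ matters, so we may take $z_j\notin\{0,-a_j\}$, and then $(z+a,r)$ is a jump too.

By Lemma 2(b), $I_j\le I_B$ implies $j\notin U_B$. It remains to treat $q_j=2$ and $I_j\le I_B$. Take $i\in B$ and use the notation of (3). We need a set $S$ with both $f_i>f_\emptyset$ and $f_{ij}>f_j$. If there is none, then $f_i\le f_j$ for every $S$. The expression averaged in (3) is then
$$(q_i-2)(f_{ij}-f_i)+2(f_j-f_i)\ge0,$$
and it must vanish for every $S$. For $q_i=2$ this makes $i,j$ twins. For $q_i\ge3$ it makes them dominate each other. Both are excluded. ∎

We attach to $B$ a permutation group $H$ on $X_B$, an automorphism $g\mapsto g^*$ of $H$ with $g^{**}=g$, and a sign $\varepsilon(r)\in\mathbb Z/2\mathbb Z$.

*Narrow cells.* Here $H=\operatorname{Sym}(X_B)$, $\varepsilon(0)=0$ and $\varepsilon(r)=1$ for $r>0$. If $k=1$, put $g^*=g$. If $k\ge2$, put $g^*(a)=g(a+\mathbf 1)+\mathbf 1$, where $\mathbf 1$ is the all-one vector of $X_B$.

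*Wide cells.* Here $k\geq3$ and $\varepsilon(r)=r \bmod 2$. Index the coordinates of $\mathbb F_2^{k+1}$ by $0,\dots,k$. Deleting coordinate $0$ identifies both its even-weight half and its odd-weight half with $X_B$. Let $H$ be the group of maps $c\mapsto\rho c+e$, with $\rho\in S_{k+1}$ and $|e|$ even, acting faithfully on the even half. Let $g^*$ be the conjugate of $g$ by the translation $c\mapsto c+e_0$. As a permutation of $X_B$, $g^*$ is the action of $g$ on the odd half.

**Definition 4.** The cell $B$ is *balanced* if $(0,1)$ does not belong to the subgroup of $X\times\mathbb Z/2\mathbb Z$ generated by the pairs $(z,\varepsilon(r))$, with $(z,r)$ a jump of $B$. Its *local group* is $K_B=H$ if it is balanced, and $K_B=\{g\in H:g^*=g\}$ otherwise.

A cell with one coordinate is narrow and balanced. For a larger narrow cell, $g^*=g$ means that $g$ permutes the antipodal pairs. For a wide cell it means that $\rho(0)=0$. This gives Table II.

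| | balanced | not balanced |
|---|---|---|
| narrow | $\operatorname{Sym}(X_B)$ | $S_2\wr S_{2^{k-1}}$ |
| wide | $\mathbb F_2^k\rtimes S_{k+1}$ | $S_2\wr S_k$ |

*Table II. The local group $K_B$.*

Call a pair $(g,h)$ of permutations of $X_B$ an *$r$-pair* if, for all $a,b\in X_B$,
$$|b-a|\le r\iff|h(b)-g(a)|\le r.$$

**Lemma 6.** Let $(z,r)$ be a jump of $B$.

(a) For $g\in H$ there is exactly one $r$-pair $(g,h)$. It has $h=g$ if $\varepsilon(r)=0$, and $h=g^*$ if $\varepsilon(r)=1$.

(b) If $1\le r\le k-2$, then every $r$-pair $(g,h)$ has $g\in H$.

*Proof:* Let $F$ be the indicator of $\{a\in X_B:|a|>r\}$. It depends on every coordinate, so by Lemma 1 distinct centers give distinct balls of radius $r$. In an $r$-pair, $h(b)$ is the center of the image under $g$ of the ball around $b$. This proves uniqueness in (a).

For a narrow cell, the relation $|b-a|\le r$ means either $b=a$ or $b\ne a+\mathbf 1$, and the stated pair preserves it. For a wide cell, lift $a$ to the even half and $b$ to the half of parity $r$. The distance between the lifts is the least integer $\ge|b-a|$ with the parity of $r$. It is at most $r$ exactly when $|b-a|\le r$, and $H$ preserves it. This proves (a).

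In (b), if $k=3$ then $r=1$, and $(g,h)$ is an automorphism of the $4$-cube which preserves its halves. So $g\in H$. Let $k\ge4$. The function $F$ is monotone and reduced, and it has a single cell, which is wide. By (6) and Lemma 3, applied to $F$, the map $g$ preserves the relation $1\le|b-a|\le2$. On the even half this is the relation of being at distance $2$.

We finish with the classical argument for halved cubes. A family of at least four pairwise intersecting $2$-sets has a common point. Hence the cliques of size $k+1$ are exactly the neighborhoods, in the cube, of the odd vectors. So $g$ extends to an automorphism of the $(k+1)$-cube, and $g\in H$. ∎

**Proposition 2.** We have $G_B\cong K_B^{\,[X:N_B]}$. For $\gamma\in G_B$, the component $\gamma(x)_B$ depends only on $x_B$ and $x_{>B}$.

*Proof:* A bijection which changes only $B$ has the form $\gamma(s+a)=s+\gamma_s(a)$, where $s_B=0$, $a\in X_B$ and $\gamma_s\in\operatorname{Sym}(X_B)$. For $z_B=0$ and $c,c'\in X_B$, we have $f(z+c)=f(z+c')$ exactly when $|c|\le r\iff|c'|\le r$ for every $r$ such that $(z,r)$ is a jump. So $\gamma$ is an isometry if, and only if, $(\gamma_s,\gamma_{s+z})$ is an $r$-pair for every $s$ and every jump $(z,r)$.

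By Lemma 6, this means that all the $\gamma_s$ belong to $H$ and
$$\gamma_{s+z}=\begin{cases}\gamma_s&\text{if }\varepsilon(r)=0,\\ \gamma_s^*&\text{if }\varepsilon(r)=1.\end{cases}$$
These relations do not link different cosets of $N_B$. Within a coset, one $\gamma_s$ determines all the others. It may be any element of $H$ if $B$ is balanced, and any element fixed by $*$ otherwise. Composition is performed separately for each $s$, which gives the isomorphism.

Finally, two jumps $(z,r)$ and $(z+a,r)$ force $\gamma_{s+a}=\gamma_s$ for all $s$. The second assertion follows from Lemma 5. ∎

**Example 2.** All four entries of Table II occur for cells with several coordinates. The Hamming weight on $\mathbb F_2^k$, $k\ge3$, has one cell, wide and not balanced. The weight $\lceil|x|/2\rceil$ has one cell, which is wide and balanced for $k\ge4$. For $k=3$ it is narrow and not balanced, and $|S_2\wr S_4|=384$ is the number in Table I. Finally, for $k\ge2$ define $f$ on $\mathbb F_2^k\times\mathbb F_2$ by $f(a,0)=1$ for $a\ne0$, $f(a,1)=2$ for $a\ne\mathbf 1$, and $f(\mathbf 1,1)=3$. The first $k$ coordinates form a narrow balanced cell.

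### B. Frames

An isometry may also permute the cells, and the permutation may vary from point to point. Let $A$ be the group of automorphisms of $f$ which are increasing on each cell. Automorphisms preserve cells and influences, and
$$\operatorname{Aut}(f)=\Big(\prod_B\operatorname{Sym}(B)\Big)\rtimes A.\tag{8}$$

**Definition 5.** A *frame* is a map $x\mapsto\sigma_x$ from $X$ to $A$ such that, for every cell $B$, we have $\sigma_x(B)=\sigma_y(B)$ whenever $y-x\in N_B$.

**Theorem 2.** Let $f$ be a reduced S-weight. For every frame $\sigma$ and every choice of elements $\gamma_B\in G_B$, the map
$$\varphi(x)=\sigma_x\Big(\sum_B\gamma_B(x)_B\Big)\tag{9}$$
is an isometry. Every isometry has exactly one such expression.

*Proof:* **The map (9) is an isometry.** Put $v=y-x$ and $w=\sigma_x^{-1}(\varphi(y)-\varphi(x))$. By Lemma 4, it is enough to check (4) for each cell $B$.

If $v\notin N_B$, then $u+v_{>B}\notin N_B$ by Lemma 5. So this vector occurs in no jump of $B$, and (4) holds. If $v\in N_B$, then $\sigma_x$ and $\sigma_y$ agree on $B$, whence $w_B=\gamma_B(y)_B-\gamma_B(x)_B$. Let $\tilde y=x+u+v_B+v_{>B}$. By Proposition 2, $\gamma_B(\tilde y)_B=\gamma_B(y)_B$, so
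$$\gamma_B(\tilde y)-\gamma_B(x)=u+w_B+v_{>B}.$$
Since $\gamma_B$ is an isometry, (4) follows.

**The expression is unique.** Add to $x$ an element of $X_B+X_{<B}$, and let $C$ be a cell with $I_C\ge I_B$. Then $\sigma_x(C)$ does not change, by Lemma 5. If $C\ne B$, neither does $\gamma_C(x)_C$, by Proposition 2. Comparing cardinalities, we get
$$\varphi(x+X_B+X_{<B})=\varphi(x)+X_{\sigma_x(B)}+X_{<B}.\tag{10}$$
So $\varphi$ determines the frame, and then (9) determines each $\gamma_B$.

**Every isometry occurs.** Apply Proposition 1 with $g=h=\varphi$, obtaining elements $\sigma_x\in A$. By (i), $\sigma_x(B)$ is unchanged when an element of $X_B$ is added to $x$.

Let $(z,r)$ be a jump of $B$, let $y=x+z$, and suppose that $\sigma_y(B)\ne\sigma_x(B)$. Then $\sigma_x(B)=\sigma_y(C)$ for a cell $C\ne B$ with $I_C=I_B$. By (i), $\varphi(y+a)_{\sigma_x(B)}$ does not depend on $a\in X_B$. Apply (ii) to $x$ and $y+a$, with $u=z-z_{>B}$. It shows that $f(z+a)$ does not depend on $a$, which contradicts the existence of the jump. Hence $\sigma$ is a frame.

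Define $\gamma_B(x)$ by replacing $x_B$ with $(\sigma_x^{-1}\varphi(x))_B$, so that (9) holds. Let $x,y\in X$, with $v,w$ as in (ii). If $v\in N_B$, then $\gamma_B(y)-\gamma_B(x)$ is $v$ with $v_B$ replaced by $w_B$, and it has weight $f(v)$ by (ii). If $v\notin N_B$, then $f$ is constant on $v+X_B$, and the same conclusion holds. Thus $\gamma_B\in G_B$. ∎

### C. The order of the group

We say that $f$ is *regular* if equality holds in (7) for every cell. By Lemma 5, this is the case when all $q_i\ge3$. For $a\in X$ and $S\subseteq[m]$, put
$$A_a=\{\tau\in A:\operatorname{supp}(a)\subseteq U_B\text{ for every cell }B\text{ with }\tau(B)\neq B\},$$
$$\operatorname{Aut}_S=\{\tau\in\operatorname{Aut}(f):\tau(j)\ne j\text{ implies }j\prec i\text{ for all }i\in S\}.$$

Given $\tau\in A_a\setminus\{\mathrm{id}\}$, let $U$ be the intersection of the sets $U_B$ over the cells moved by $\tau$. Then $\operatorname{supp}(a)\subseteq U$, and $\tau$ fixes $U$ pointwise. Define the *twist*
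$$T_{a,\tau}(x)=\begin{cases}\tau x&\text{if }x_U=a_U,\\ x&\text{otherwise.}\end{cases}$$
By (7), the map which takes the value $\tau$ in the first case and $\mathrm{id}$ in the second is a frame. So $T_{a,\tau}$ is an isometry with this frame, and it fixes $a$. We put $T_{a,\mathrm{id}}=\mathrm{id}$.

**Theorem 3.** Let $f$ be a reduced regular S-weight. Then $\operatorname{Iso}(f)$ is generated by the groups $G_B$ and the twists, and
$$|\operatorname{Iso}(f)|=\prod_B|K_B|^{\prod_{j\in U_B}q_j}\ \prod_{a\in X}|A_a|.\tag{11}$$
If all $q_i\ge3$, in particular for the reduced form of any S-weight on $\mathbb F_q^n$ with $q\ge3$, this becomes
$$|\operatorname{Iso}(f)|=\prod_{i=1}^m(q_i!)^{\prod_{j\succ i}q_j}\ \prod_{S\subseteq[m]}|\operatorname{Aut}_S|^{\prod_{i\in S}(q_i-1)}.\tag{12}$$

*Proof:* Denote by $\sigma^\varphi$ the frame of $\varphi$. From (10) we get the chain rule
$$\sigma_x^{\psi\circ\varphi}=\sigma^\psi_{\varphi(x)}\,\sigma^\varphi_x.$$
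List $X$ as $a_1,\dots,a_{|X|}$ by non-decreasing Hamming weight. Let $E_p$ be the set of isometries whose frame is the identity at $a_1,\dots,a_p$, so that $E_0=\operatorname{Iso}(f)$.

Put $a=a_p$ and let $\varphi\in E_{p-1}$. Suppose that $i\in\operatorname{supp}(a)\setminus U_B$. Replacing the $i$-th coordinate of $a$ by zero gives an earlier vector, which lies in $a+N_B$ by regularity. So $\sigma_a^\varphi(B)=B$. This shows that $\sigma^\varphi_a\in A_a$.

Now let $\tau\in A_a$. No earlier vector agrees with $a$ on $\operatorname{supp}(a)$. Therefore $T_{a,\tau}$ fixes $a_1,\dots,a_p$, and its frame is the identity at $a_1,\dots,a_{p-1}$ and $\tau$ at $a$. By the chain rule, $\psi\mapsto\psi\circ T_{a,\tau}$ is a bijection from $E_p$ onto $\{\varphi\in E_{p-1}:\sigma_a^\varphi=\tau\}$. Hence
$$|E_{p-1}|=|A_{a_p}|\,|E_p|.$$

By Theorem 2, $E_{|X|}$ has $\prod_B|G_B|$ elements. By Proposition 2, each of them is the composition of its maps $\gamma_B$, applied in non-decreasing order of influence. This proves the statement on generators. Since $[X:N_B]=\prod_{j\in U_B}q_j$, it also proves (11).

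If all $q_i\ge3$, the cells are singletons, $K_{\{i\}}=S_{q_i}$ and $A_a=\operatorname{Aut}_{\operatorname{supp}(a)}$. Grouping the vectors by their support gives (12). ∎

The first product in (12) is the order of the generalized wreath product of symmetric groups over the domination poset, introduced by Bailey, Praeger, Rowley and Speed [14]. Such products are also the automorphism groups of rational circulant graphs [15]. The second product counts the frames.

**Remark 1.** A binary S-weight need not be regular. On $\mathbb F_2^3$, let $f(x)=2|(x_2,x_3)|$, increased by $1$ when $x_1=1$ and $x_2=x_3$. Then $U_{\{1\}}=\emptyset$, but $N_{\{1\}}=\{x:x_2=x_3\}$. Theorems 1 and 2 apply to non-regular weights, but we give no closed formula for the number of their frames.

## IV. Labeled-poset-block metrics

We now apply these results to the family introduced in [1]. Let $P$ be a poset on $[m]$, let $\pi:[n]\to[m]$ be onto, with $k_i=|\pi^{-1}(i)|$, and let $L$ be a positive function on $[m]$. Regard $\mathbb F_q^n$ as a product of $m$ alphabets of sizes $q_i=q^{k_i}$. The $(P,\pi,L)$-weight is
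$$f(S)=\sum_{i\in\langle S\rangle_P}L(i),$$
where $\langle S\rangle_P$ is the ideal generated by $S$. Poset metrics are the case $k_i=L(i)=1$.

**Theorem 4.** For every prime power $q$, including $q=2$, the full isometry group of a $(P,\pi,L)$-metric is generated by the groups $G_B$ and the twists. Its order is
$$\prod_{i=1}^m\big((q^{k_i})!\big)^{\,q^{\sum_{j\succ_Pi}k_j}}\ \prod_{S\subseteq[m]}|\operatorname{Aut}_S|^{\prod_{i\in S}(q^{k_i}-1)}.$$
Here $\operatorname{Aut}_S$ consists of the automorphisms of $P$ which preserve labels and block sizes, and which move only elements lying strictly below every element of $S$.

*Proof:* Since $L$ is positive, $i$ dominates $j$ exactly when $j\prec_Pi$. So $f$ is reduced. Moreover,
$$L(i)=f(\langle i\rangle_P)-f(\langle i\rangle_P\setminus\{i\}),$$
so $\operatorname{Aut}(f)$ is the group of automorphisms of $P$ which preserve labels and block sizes.

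Let $B$ be a cell. If $j\notin B\cup U_B$, no element of $B$ lies below $j$. Then $(a,0)$ is a jump of $B$ for every $a\in X_{\{j\}}$. Hence $f$ is regular, and (11) applies.

The cell $B$ is an antichain, so $(0,r)$ is a jump for every $0\le r<|B|$. If $|B|\ge2$, the jump $(0,1)$ shows that $B$ is not balanced. It is narrow for $|B|=2$ and wide for $|B|\ge3$, and in both cases Table II gives $K_B=S_2\wr S_{|B|}$. Thus every cell satisfies
$$|K_B|=|B|!\prod_{i\in B}q_i!.$$
On the other hand, (8) gives
$$|\operatorname{Aut}_{\operatorname{supp}(a)}|=|A_a|\prod_{B:\ \operatorname{supp}(a)\subseteq U_B}|B|!.$$
Exactly $\prod_{j\in U_B}q_j$ vectors $a$ have their support in $U_B$. Moving the factors $|B|!$ from the first product of (11) to the second, we obtain (12), which is the stated formula. ∎

**Example 3.** For an antichain with $k_i=L(i)=1$, the formula gives the order $(q!)^m\,m!$ of the Hamming isometry group. Now let $P$ be the non-hierarchical poset on $[5]$ with $1,2\prec4$ and $1,2,3\prec5$. Its only nontrivial automorphism exchanges $1$ and $2$, and it belongs to $\operatorname{Aut}_S$ exactly when $S\subseteq\{4,5\}$. So the poset metric has
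$$(q!)^{2q^2+q+2}\cdot2^{\,q^2}$$
isometries. The last factor appears because the first two coordinates may be exchanged, or not, independently for each value of $(x_4,x_5)$.
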